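# The Rounding Term in Lipschitz-Based Robustness Certification Is NP-Hard to Reduce

Claude

*Autonomous unpublished manuscript*

## Abstract

A Lipschitz-based robustness certificate becomes sound for floating-point execution once a bound on rounding error is subtracted from the margin. Murray's certifier does this, and recovers part of the loss by measuring the error at the certified input. Over the rest of the perturbation ball it still assumes that every operation rounds in the worst way. We ask whether an efficient analysis can always tell when that assumption is too pessimistic.

We prove that it cannot, unless P = NP. For every depth $L\ge2$ and every $\eta>0$, it is NP-hard to distinguish a network whose margin is computed *exactly* at every input in the ball from one in which rounding consumes a $1-\eta$ fraction of Murray's bound and changes the class. The networks are affine on the ball, so verifying them in real arithmetic is trivial. At depth one the problem is tractable. For deep networks the result extends to every fixed summation order.

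The same obstruction applies to Wilkinson's bound for a single $n\times n$ matrix-vector product. It is NP-hard to distinguish a ball on which the error stays below $n^{-1/2+\eta}$ times the bound from one on which it reaches $1-\eta$ times the bound, and the exponent $1/2$ is optimal. In IEEE float32 itself, over a box, it is NP-hard to distinguish 5% of the bound from 97%.

## 1 Introduction

Lipschitz-based certification [2] declares an input robust when its margin exceeds the Lipschitz constant times the perturbation radius. Murray [1] showed that rounding can refute such certificates, and repaired them with two extra terms. The *centre term* covers rounding at the certified input, and the *ball term* covers rounding at every perturbed input.

The repair has a cost. On Murray's CIFAR-10 model the certified rate falls from 46.1% to 18.9%, and measurements of a high-precision execution bring it back only to 33.0%. Those measurements replace most of the centre term and sharpen the activation norms. The ball term continues to rest on Wilkinson's worst-case bound for dot products [3].

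That bound has long been known to be attainable, so the ball term cannot simply be scaled down for all networks (§2.3). But a certifier has the weights, and can run any analysis or measurement on them. One might hope that it could recognise the rare networks whose rounding errors line up, and charge the others less.

We show that this recognition problem is hard in its most extreme form: it is NP-hard to tell zero error from essentially the whole ball term. To our knowledge this is the first result showing that a classical rounding-error bound, constant included, cannot be beaten efficiently. Earlier hardness proofs for network verification put their Boolean logic in the activations (§7). Ours must put it in the rounding errors, leave no error behind on unsatisfying inputs, and make almost every operation err maximally on satisfying ones.

We first show how twenty additions evaluate a clause (§3). We then prove the lower bound for networks, with an unconditional version for certifiers that rely on measurement (§4). Next we determine the approximability of the error of one matrix-vector product (§5), and give matching algorithms (§6).

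**Use of generative AI.** This paper, including its proofs, was produced by an AI system. The proofs are not mechanised. No experiments were run, and the figures for our constructions are evaluations of proved inequalities.

## 2 Background and Motivation

### 2.1 Floating-Point Execution

We use binary formats with $p\ge8$ significand bits, unit roundoff $u=2^{-p}$, gradual underflow, and rounding to nearest with ties to even. The normal range contains $[u^4,u^{-4}]$ and lies within $[u^{20},u^{-20}]$, as it does for float32 and float64. We write $\gamma_k=(1+u)^k-1$. Unmarked norms are Euclidean or spectral, and $|W|$ is the entrywise absolute value.

Layer $\ell$ of a network has $n_\ell$ inputs, weights $W_\ell$ and bias $b_\ell$. Layers $1,\dots,L-1$ apply ReLU, and layer $L$ applies no activation. The floating-point execution rounds each product, sums from left to right, and then adds the bias. Sequential summation is the order mechanised in [1]; Theorem 4.5 treats the others.

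Worst-case bounds are useful only when width times $u$ is small, so in asymptotic statements the format is part of the instance. *Polynomial time* means polynomial in the instance size and in $1/u$. Our hard instances have $1/u$ polynomial in their size, so they are also hard in the usual sense.

### 2.2 The Certificate and Its Ball Term

Two classes suffice. Let $m$ and $\hat m$ be the first output minus the second, in real and in floating-point execution. Let $B$ be the set of representable inputs within distance $\varepsilon$ of $x$. The input $x$ is *robust* if $\hat m>0$ on $B$, and a certifier is *sound* if it certifies only robust inputs.

With $w_1,w_2$ the rows of $W_L$, define the Lipschitz bound, the *slack* and the *true deviation* by

$$\Lambda=\|w_1-w_2\|\prod_{\ell<L}\|W_\ell\|,\qquad \sigma=m(x)-\varepsilon\Lambda,\qquad \Delta=\max_{x'\in B}|\hat m(x')-m(x')|.$$

Murray's ball term $E$ is defined from $r_0=\|x\|+\varepsilon$ and $D_0=0$ by

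$$
\begin{aligned}
r_\ell&=\|W_\ell\|\,r_{\ell-1}+\|b_\ell\|,\\
D_\ell&=\|W_\ell\|\,D_{\ell-1}+\gamma_{n_\ell+1}\,\big\||W_\ell|\big\|\,(D_{\ell-1}+r_{\ell-1})+u\|b_\ell\|+\nu_\ell\sqrt{n_{\ell+1}},\\
E&=\|w_1-w_2\|\,D_{L-1}+\gamma_{n_L+1}\,\big\||w_1|+|w_2|\big\|\,(D_{L-1}+r_{L-1})+u\|b_L\|_1+2\nu_L .
\end{aligned}
\tag{1}
$$

The underflow constant $\nu_\ell$ is $(1+\gamma_{n_\ell+1})n_\ell$ times half the least subnormal, so $\nu_\ell\le(1+\gamma_{n_\ell+1})n_\ell u^5$.

Murray proves that $\Delta\le E$ in the absence of overflow [1, §§5–6]. Hence $\sigma>E$ implies robustness. This is Murray's check with a perfect measurement at the centre, so that only the ball term remains.

### 2.3 Attaining the Bound

Subtract $u$ from an accumulator $n$ times, where $nu\ll1$. Starting from $1$, every subtraction is exact. Starting from $1+4u$, every subtraction is a tie that rounds back to $1+4u$, and the error is $nu$. Two inputs $4u$ apart can therefore have no error and essentially the worst possible error.

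Examples of this kind are classical, and an analyser could easily find this one. We will make the choice between the two behaviours depend on a Boolean formula.

## 3 Evaluating Clauses with Rounding Errors

**States and terms.** Floating-point numbers are spaced $u$ apart in $[1/2,1]$ and $2u$ apart in $[1,2]$. We say that an accumulator holding $1+su$ is in *state* $s$. The states are

$$\dots,-3,-2,-1,\ 0,\ 2,\ 4,\ 6,\dots$$

and a tie at a positive odd integer rounds to the adjacent multiple of four.

A *term with coefficient $c$* is a summand $tu$ with $|t-c|\le|c|/16$. Adding it moves $s$ to the state nearest $s+t$, and this map is monotone in $s$. A term with integer coefficient $|c|\le4$ moves $s$ to $s+c$ whenever $s+c$ is a state. The other coefficients we need act as follows.

| Coefficient | from $s\le-1$ | from $0$ | from $s\ge2$ |
|---|---|---|---|
| $\pm1/4$ | $s$ | $0$ | $s$ |
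| $3/4$ | $s+1$ | $0$ | $s$ |
| $-3/4$ | $s-1$ | $-1$ | $s$ |
| $-5/4$ | $s-1$ | $-1$ | $s-2$ |

Our sums start in $[3/4,1+2u]$ and have at most $1/(32u)$ nonzero terms. Each term moves the state by at most 5, so the sums stay in $(1/2,2)$, where this description applies.

**Literals.** Each Boolean variable is given a *reading* $\rho\in[15/16,17/16]$. Its positive literal *holds* if $\rho>1$, and its negative literal holds if $\rho<1$. A clause holds if one of its literals does, and otherwise *fails*. Readings thus define a partial assignment.

A positive literal is encoded by two terms with coefficients $(0,1)$, the second exactly $\rho u$. A negative literal is encoded by coefficients $(2,-1)$, the second term exactly $-\rho u$.

**Clauses.** The *block* of a three-literal clause consists of the six terms of its literals, followed by fourteen terms with coefficients

$$\tfrac34,\qquad \big(-\tfrac34\big)^{\times4},\qquad \big(-\tfrac54,\tfrac34\big)^{\times3},\qquad \big(\tfrac14\big)^{\times3},$$

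where $\times k$ denotes repetition. The twenty coefficients sum to $0$. Their absolute values sum to at most $19.5$, and their squares to at most $25$.

**Lemma 3.1 (Clause block).** *A block fixes every state $s\le-4$. It maps $0$ to $0$ if its clause holds, and to $-4$ otherwise.*

*Proof.* From $s\le-4$, each literal adds one, and the term $3/4$ then gives $s+4\le0$. The four terms $-3/4$ return to $s$. Each pair $(-5/4,3/4)$ fixes every state $\le0$, and the terms $1/4$ fix all states.

From $0$, a literal rounds $\rho$ or $2-\rho$. The result is $2$ if the literal holds and $0$ otherwise, including at the tie $\rho=1$. From a state $s\ge2$, a literal gives $s$ or $s+2$.

If the clause fails, the state is therefore $0$ after the literals and after the term $3/4$. It then falls to $-4$ and ends there. If the clause holds, the state after the literals is $2$, $4$ or $6$, and the next five terms fix it. Each pair lowers a positive state by two and fixes $0$, so the block ends at $0$. ∎

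**The amplifier.** An *amplifier* is a run of terms with coefficient $-1$. Each lowers a state $s\le0$ by exactly one. If the terms are exactly $-u$, they all fix state $4$, as in §2.3.

## 4 Hardness of Reducing the Ball Term

Call a 3-CNF formula *balanced* if each variable occurs equally often positively and negatively. Repeated variables within a clause are allowed in this section. Appending tautologies $y\lor y\lor\neg y$ and $y\lor\neg y\lor\neg y$ balances any formula and at most quadruples its length.

**Setup.** Let $\phi$ be balanced, with $M\ge2$ clauses and $V\le3M/2$ variables. Fix $L\ge2$ and a width $n$, and put

$$K=(L-1)(n-1),\qquad A=K-20M-10,\qquad T=V+2+(L-1)(n+1).$$

Let $a$ and $\varepsilon$ be powers of two, and assume

$$n\ge20M+13,\qquad u\le a\le n^{-1/2},\qquad 33Vu\le\varepsilon\le\tfrac18,\qquad Tu\le\tfrac1{32}.\tag{2}$$

The *program* is the following list of $K$ terms:

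1. a prologue with coefficients $(-\tfrac34)^{\times4},\ (-\tfrac14)^{\times4},\ -2$;
2. the blocks of the $M$ clauses;
3. one term with coefficient $4$;
4. an amplifier of $A$ terms.

Its coefficients sum to $-(A+2)$.

**The network.** The input is $x'=(x'_0,y_1,\dots,y_V)$, and the centre is $x=(1-\varepsilon+3u,0,\dots,0)$. Each hidden layer has $n$ neurons, a *carrier* followed by $n-1$ *sources*, so $T=\sum_\ell(n_\ell+1)$. The first output is the constant $1$, given by a bias. The second output is the carrier of layer $L$.

The carrier of layer 1 copies $x'_0$. Each later carrier has weight $1$ on the previous carrier and adds the next $n-1$ terms of the program. A term with coefficient $c$ has its own source in the previous layer, read with weight $cu/a$.

Every source has bias $a$. The source of the second term of a literal of variable $j$ also has weight $a/4$ on $y_j$. By (2), all these sources lie in layer 1. All remaining weights and biases are zero, and every parameter is representable.

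The ball reaches only one representable value of $x'_0$ above $1$. The prologue introduces an error of $4u$ at that value alone. The first failing clause removes the error exactly, and if no clause fails the amplifier enlarges it.

**Lemma 4.1 (Execution on the ball).** *On the ball every hidden preactivation is positive, in both executions, and*

$$m(x')=1-x'_0+(A+2)u .$$

*For $x'\in B$ we have $\hat m(x')=m(x')$, unless $x'_0=1+2u$ and every clause holds. In that case $\hat m(x')=-4u$. Such a point exists if and only if $\phi$ is satisfiable.*

*Proof.* Since $|y_j|\le1/8$ and rounding is monotone, every source lies in $[31a/32,33a/32]$ in both executions. The carriers lie in $(1/2,2)$. So every ReLU acts as the identity.

In real arithmetic, a literal of variable $j$ contributes $\pm uy_j/4$ beyond its coefficients. These contributions cancel because $\phi$ is balanced, which gives $m$.

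In floating point, all sources for variable $j$ hold the same value $a\rho_j$, which defines its reading. All products after layer 1 are exact. Write $x'_0=1+su$. Since $x'_0\le1+3u$ is representable, either $s\le0$ or $s=2$.

If $s\le0$, the prologue gives $s-6$, which the blocks fix. If $s=2$, the prologue gives $0$, and if some clause fails the blocks give $-4=s-6$. In both cases the next term gives $s-2\le0$, and the amplifier gives $s-2-A$. This is the exact value.

If $s=2$ and every clause holds, the blocks end at $0$. The next term gives $4$, which the amplifier fixes. Hence $\hat m=-4u$.

The last case requires $\phi$ to be satisfiable. Conversely, given a satisfying assignment, take $x'_0=1+2u$ and $y_j=\pm8u$ according to the assignment. The readings are $1\pm2u$, and $\|x'-x\|^2=(\varepsilon-u)^2+64Vu^2\le\varepsilon^2$ by (2). ∎

We must also check that the sources and the small weights barely affect the certificate.

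**Lemma 4.2 (Slack and ball term).** *The network satisfies $1\le\Lambda\le\exp(Ku^2/a^2)$, and*

$$\sigma=(A-1)u-\varepsilon(\Lambda-1),\qquad E\le\Lambda\Big[\big(1+3u+(L-1)a\sqrt n\big)\gamma_T+2u\Big].$$

*Proof.* The columns of $W_1$ have disjoint supports, and the largest has norm $1$. Each later matrix has one nonzero row, with squared norm $1+(u/a)^2\sum c^2$, summed over that layer's coefficients. Thus $\omega_\ell:=\|W_\ell\|=\||W_\ell|\|\ge1$, and both row norms in the formula for $E$ equal $\omega_L$.

Over the whole program, $\sum c^2\le22.5+25M+A\le2K$. This bounds $\Lambda=\prod_\ell\omega_\ell$. The formula for $\sigma$ follows from Lemma 4.1.

The recurrence (1) is linear, so first omit the $\nu_\ell$. With $T_\ell=\sum_{k\le\ell}(n_k+1)$, induction gives

$$D_\ell\le\omega_\ell\big[(1+\gamma_{n_\ell+1})\gamma_{T_{\ell-1}}+\gamma_{n_\ell+1}\big]r_{\ell-1}+u\|b_\ell\|\le\gamma_{T_\ell}\,r_\ell .$$

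Likewise $E\le\gamma_T\,\omega_Lr_{L-1}+u$. Since $r_0=1+3u$ and $\|b_\ell\|\le a\sqrt n$ for $\ell<L$, we have $\omega_Lr_{L-1}\le\Lambda(1+3u+(L-1)a\sqrt n)$. The omitted terms add at most $\Lambda(1+\gamma_T)^2\,T\sqrt n\,u^5\le\Lambda u$. ∎

**Theorem 4.3 (Zero deviation or the whole bound).** *Fix $L\ge2$, $\eta\in(0,1)$ and a power of two $\varepsilon\le1/8$. A 3-CNF formula with $M$ clauses can be mapped in polynomial time to a format with $1/u=O(M^2)$, an $L$-layer network of width $O(M)$, and an input $x$ with $7/8\le\|x\|\le1$. The real network is affine on the ball, no overflow occurs there, and $\sigma\ge(1-\eta)E$. Moreover:*

1. *if the formula is unsatisfiable, then $\Delta=0$ and $x$ is robust;*
2. *if it is satisfiable, then $\Delta\ge(1-\eta)E$ and $x$ is not robust.*

*Proof.* Balance the formula, and put $\theta=\eta/10$ and $n=\lceil30M/\theta\rceil$. Choose $a$, and then $u$, as the largest powers of two satisfying $La\sqrt n\le\theta$ and $Tu\le\varepsilon a^2$. Then (2) holds, $\Lambda\le1+u$, and $\gamma_T\le(1+\theta)Tu$. Also

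$$T-(A-1)=V+20M+13+2(L-1)\le30M(L-1)\le\theta T .$$

Lemma 4.2 gives $\sigma\ge(1-2\theta)Tu$ and $E\le(1+4\theta)Tu$, so $\sigma\ge(1-6\theta)E$. Lemma 4.1 gives both cases, with $\Delta=(A+4)u>\sigma$ in the second. ∎

The measured radii of [1, §7] exceed $r_\ell$, if at all, by at most twice the deviation bound of the reference execution. Here that increases $E$ by a factor of at most $1+O(Tu)$. The theorem therefore covers the measured ball term too.

**Corollary 4.4 (No efficient refinement).** *Fix $L\ge2$ and $\eta\in(0,1)$. Suppose a sound certifier accepts every $L$-layer instance with $\Delta=0$ and $\sigma\ge(1-\eta)E$. Then it does not run in polynomial time unless P = NP. Under the Exponential Time Hypothesis it does not run in time $2^{o(n)}$ at width $n$. Unless NP = coNP, no sound, efficiently checkable proof system has polynomial-size robustness proofs for all these instances.*

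*Proof.* On the instances of Theorem 4.3, acceptance is equivalent to unsatisfiability. The width is $O(M)$, and the hypothesis excludes time $2^{o(M)}$ for 3-SAT [23]. ∎

**Measurement alone.** Some certifiers can be ruled out unconditionally. Consider a deterministic certifier that sees the dimensions, the biases and the norms in (1). It may also *measure* all activations, real and floating-point, at points of $B$ that it chooses.

For $\zeta\in\{0,1\}^V$, let $l_j$ be the literal of variable $j$ that $\zeta$ makes true. For each $j$, let $\phi_\zeta$ contain $l_j\lor l_j\lor l_j$ and three copies of $l_j\lor\neg l_j\lor\neg l_j$. Let $\phi_\bot$ instead contain two all-positive and two all-negative clauses on each variable.

These formulas are balanced, and their networks have the same first layer, biases and norms. By the proof of Lemma 4.1, a measurement distinguishes $\phi_\zeta$ from $\phi_\bot$ only if its readings spell $\zeta$. No $\phi_\zeta$ gives a robust input. A sound certifier therefore needs $2^V$ measurements to certify the network of $\phi_\bot$, although that network has $\Delta=0$.

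In float32, take $L=13$, $n=4096$, $V=50$, $a=2^{-13}$ and $\varepsilon=2^{-8}$. Lemma 4.2 gives $\sigma\ge44{,}356u$ and $E\le54{,}550u$. For this network, removing a fifth of the ball term takes at least $2^{50}$ measurements.

**Other summation orders.** A *kernel* assigns to each length $n$ a binary summation tree of height $h(n)$, computable in polynomial time. Knowing the kernel allows $\gamma_{n_\ell+1}$ in (1) to be replaced by $\gamma_{h(n_\ell)+2}$ [3, 17]. Call the resulting ball term $E_h$. It is equally hard to reduce once the network is deep.

**Theorem 4.5 (Every kernel).** *For every kernel and every $L\ge4$, Theorem 4.3 holds for execution with that kernel, with $(1-3/L-\eta)E_h$ in place of $(1-\eta)E$.*

Appendix A gives the proof.

## 5 A Single Matrix-Vector Product

For one matrix $W$ with $n$ columns, write

$$\Delta_W=\max_{x'\in B}\|\mathrm{fl}(Wx')-Wx'\|,\qquad D=\gamma_n\,\big\||W|\big\|\,(\|x\|+\varepsilon).$$

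Without underflow or overflow, Wilkinson's bound gives $\Delta_W\le D$. It is the first step of recurrence (1), apart from the bias addition.

A single product has no earlier layer to copy variables, so each row can read each variable only once. We therefore supply many separate assignments and let each row test one clause on each. The tests must catch almost every row, whichever clause each assignment violates. The next lemma chooses them by the collision argument of the leftover hash lemma [20], applied to Carter–Wegman hashing [19].

**Lemma 5.1 (Choice of tests).** *Let $M\ge2$ and let $q\ge2kM^2$ be prime. For $t=(\alpha,\beta,\tau)\in\mathbb Z_q^3$ with $\beta\ne0$, and a polynomial $P$ over $\mathbb Z_q$ of degree below $k$, put*

$$H_t(P)=\big((\beta P(\alpha)+\tau)\bmod q\big)\bmod M .$$

*Every set $S$ of at least $2M^2$ such polynomials is mapped onto $\mathbb Z_M$ by some $H_t$.*

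*Proof.* Choose $t$ uniformly. Distinct polynomials agree at $\alpha$ with probability below $k/q$. When they disagree, their images modulo $q$ are a uniform pair of distinct residues. These agree modulo $M$ with probability at most $(\lceil q/M\rceil-1)/(q-1)\le1/M$.

So for some $t$, two independent uniform elements of $S$ collide with probability at most

$$\frac1{|S|}+\frac kq+\frac1M\le\frac1{M^2}+\frac1M<\frac1{M-1}.$$

A distribution on at most $M-1$ values has collision probability at least $1/(M-1)$. ∎

**Theorem 5.2 (Wilkinson's bound is approximation resistant).** *For each $\eta\in(0,1/2)$, given an $n\times n$ matrix $W$ and a ball, it is NP-hard to distinguish $\Delta_W\ge(1-\eta)D$ from $\Delta_W\le n^{-1/2+\eta}D$.*

*Proof.* Take a 3-CNF formula with $M$ clauses, each on three distinct variables, and $V\le3M$ variables. We may assume $M$ is large. Fix an integer $k\ge\max(6,1/\eta)$ and a prime $q\in[2kM^2,4kM^2]$. Put $n=q^k$, and let $J=q^2(q-1)\le\sqrt n$ be the number of indices $t$.

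Let $a$ and $u$ be the largest powers of two with $a\sqrt n\le\eta/4$ and $u\le n^{-2}$. Set $\varepsilon=a/32$ and $x=(1-\varepsilon+u,a,\dots,a)$.

*The matrix.* Rows are indexed by the polynomials $P$. The first column is all ones. Every other entry has the form $cu/a$, where $c$ is the coefficient of its term.

Each index $t$ has a group of $2V+14$ columns: two for each variable, followed by fourteen more. Row $P$ writes the block of clause $H_t(P)$ in that group, with zeros at the variables that the clause does not use. After the groups come a column with coefficient $4$ and an amplifier of $A=n-2-J(2V+14)=(1-o(1))n$ columns.

On $B$, every coordinate after the first is within $a/32$ of $a$. All rounded products are therefore terms in the sense of §3, and those with coefficient $\pm1$ are exact. Each group gives its own readings, common to all rows.

The first column and the Frobenius norm give $\sqrt n\le\||W|\|\le\sqrt{n(1+16nu^2/a^2)}$. Also $1\le\|x\|+\varepsilon\le1+u+\eta/4$. Hence

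$$n^{3/2}u\le D\le(1+\eta/4+o(1))\,n^{3/2}u .$$

*Satisfiable formulas.* Set the first coordinate to $1$, encode a satisfying assignment in every group by readings $1\pm2u$, and leave the other coordinates at $a$. The squared distance from $x$ is at most $(\varepsilon-u)^2+4na^2u^2\le\varepsilon^2$.

Every row ends in state $4$, while its exact value is within $6Ju^2\le u$ of $1+(4-A)u$. Thus $\Delta_W\ge\sqrt n\,(A-1)u\ge(1-\eta)D$.

*Unsatisfiable formulas.* Fix $x'\in B$. Its first coordinate is representable and at most $1+u$, so every row starts in a state $\le0$. In each group some clause fails. The set of rows that test no failing clause is therefore not mapped onto $\mathbb Z_M$ by any $H_t$. By Lemma 5.1 it has fewer than $2M^2$ members.

Each term contributes error at most $2u$, counting its product and its addition. So these exceptional rows each have error at most $2nu$.

Any other row leaves the groups in a state $\le-4$, by Lemma 3.1 and monotonicity. It enters the amplifier in a state $\le0$. Amplifier column $j$ then contributes error $u|x'_j-a|/a$, and these errors sum to at most $u\sqrt n\,\varepsilon/a$. The row's total error is at most $2(20J+1)u+\sqrt n\,u/32\le43\sqrt n\,u$. Therefore

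$$\Delta_W\le(3M+43)\,nu\le q\,nu\le n^{-1/2+\eta}D.\qquad∎$$

**A fixed format.** Over a box the precision need not grow, provided the rows are sparse. For positive $x$, at most $w$ nonzeros per row, and the box $\|x'-x\|_\infty\le\varepsilon$, Wilkinson's componentwise bound gives

$$D_\square=\gamma_w\,\big\||W|(x+\varepsilon\mathbf 1)\big\|.$$

Let $\Delta_\square$ be the largest Euclidean error over the representable points of the box. We use Håstad's theorem [22]: for each $\delta>0$, and clauses on three distinct variables, it is NP-hard to distinguish satisfiable formulas from those in which at most a $7/8+\delta$ fraction of the clauses can be satisfied.

**Theorem 5.3 (Float32).** *In IEEE float32, with $w=2^{18}$ and $\varepsilon=2^{-8}$, it is NP-hard to distinguish $\Delta_\square\ge0.97D_\square$ from $\Delta_\square\le0.05D_\square$.*

*Proof.* Take $7/8+\delta=0.88$. Use the preceding layout with $a=1$, centre $(1-\varepsilon,1,\dots,1)$, $J=64$ groups and $A=w-20J-2$. Give the matrix one row for each of the $R=M^{64}$ choices of a clause per group.

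The absolute coefficients in a row sum to at most $w$, and $wu=2^{-6}$. So each entry of $|W|(x+\varepsilon\mathbf 1)$ lies in $[1,1.0157]$, and $wu\le\gamma_w\le1.0079\,wu$. Hence $1\le D_\square/(\sqrt R\,wu)\le1.024$.

For a satisfiable formula, the same witness gives every row an error of at least $(A-1)u\ge0.995\,wu$.

Otherwise, at any point of the box, at most a $0.88^{64}$ fraction of the rows test no failing clause. These have error at most $2wu$. The others have error at most $(2(20J+1)+A\varepsilon)u\le0.014\,wu$. Thus $\Delta_\square\le(2\cdot0.88^{32}+0.014)\sqrt R\,wu<0.05D_\square$. ∎

## 6 Matching Algorithms

The depth in Theorem 4.3 and the exponent in Theorem 5.2 are both optimal, because a bounded number of rows can be analysed exactly.

**Theorem 6.1 (Tractable cases).** *For $L=1$, robustness can be decided and $\Delta$ computed in polynomial time. For a matrix with $R$ rows, $\Delta_W$ can be approximated within a factor $\sqrt R$ in polynomial time.*

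*Proof.* Fix two rows and scan the coordinates in order. For each attainable tuple of their computed and exact partial sums, store the least squared distance of the scanned coordinates from the centre. Extend the table by trying every representable value of the next coordinate.

The format has $u^{-O(1)}$ values, including the non-finite ones. Exact partial sums are multiples of the square of the least subnormal, and have magnitude at most $nu^{-O(1)}$. So the table has polynomial size.

The final entries with squared distance at most $\varepsilon^2$ list all possible results on $B$. Adding the biases settles $L=1$. The same table gives each row's largest absolute error $e_i$, and $\max_ie_i\le\Delta_W\le\sqrt R\,\max_ie_i$. ∎

## 7 Related Work

The closest work is Murray's [1], which supplies the certificate, the ball term and the measurement modes. It proves soundness and evaluates conservatism experimentally. It gives no lower bound on what another certifier could reclaim.

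**Hardness of verification.** Verifying ReLU networks is NP-hard [8, 9]. Hardness persists for approximating the minimum $\ell_1$ distortion [11] and under random parameter noise [12]. Alsmann et al. [10] prove NP-completeness in fixed- and floating-point arithmetic by showing that the ReLU gadgets survive quantisation. Those instances are already hard in real arithmetic. Ours are trivial there, and their gap is the full range allowed by the rounding bound.

**Computing with rounding errors.** That rounding makes linear networks nonlinear is not our observation. Foerster [13] and Murphy [24] demonstrated it, and Hwang et al. [14] proved universality even for the identity activation. Rounding has also been used to mislead verifiers [5, 6, 7]. In particular, the detector neurons of Szász et al. [7] use constant inputs and the absorption of small terms, as our amplifier does. These works do not relate the error they produce to an a priori bound. Our contribution is logic whose error is either removed exactly or amplified to that bound.

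**Rounding-error bounds.** Wilkinson's bound has been sharpened in its higher-order terms [16] and adapted to summation trees [17]. Under probabilistic models of rounding, its factor $n$ improves to about $\sqrt n$ [4]. Theorem 5.2 shows that such square-root behaviour is hard to certify even when it holds throughout a ball. Tools such as FPTaylor [18] compute rigorous instance-specific bounds, and §5 limits what any polynomial-time tool of this kind can guarantee. Kao and Wang [15] prove hardness for a different problem, choosing the summation order that minimises an error bound. Amplifying a gap with dispersers, as in §5, is a standard technique [21].

## 8 Conclusion

Murray's ball term can be evaluated from a few norms, yet no efficient certifier can guarantee to improve it by any fixed percentage unless P = NP. This remains true for affine networks whose margins are computed without error. Hardness begins at the first hidden layer, and for deep networks no choice of kernel avoids it. For one matrix-vector product, the best achievable approximation exponent is $1/2$.

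These are worst-case results, under the threat model of [1] in which the adversary controls the weights. They do not show that the ball term is tight on trained models, where better bounds may well exist. They show that any guarantee of improvement must restrict the class of networks, and that stable activations, a nearly exact Lipschitz constant and a perfect measurement at the centre are not restriction enough. We leave open which checkable properties of trained weights would suffice.

## Appendix A: Arbitrary Summation Kernels

This appendix proves Theorem 4.5. A shallow tree has no room for all the clause blocks in sequence, so we evaluate them in parallel and combine the results into one reading.

**Chains.** A *chain* is a list of leaves that the tree sums sequentially when all other leaves hold zero. A tree of height $h$ has a chain of length $h+1$: take a deepest leaf, then one leaf from each subtree hanging off its path. Applying this to induced subtrees shows that any $2^k$ leaves contain a chain of length $k+1$.

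**Parameters.** A balanced formula has an even number of clauses, so we can append balanced pairs of tautologies until $M$ is a power of two. Put $n=21M+2^H$ for a large constant $H\ge33$. Then $h=h(n)\ge H$, and we can greedily extract $M$ disjoint chains of length 21.

Every layer has $n$ inputs, with the network input padded by unused coordinates. Choose $\theta$, $a$ and the centre as in §4. Take $u$ to be the largest power of two with $Lnu\le\varepsilon a^2$. The carrier is copied unchanged through layers 1–3. Hidden neurons not described below are constant sources of value $a$.

**Layers 1 and 2.** Give each clause one chain of layer-1 neurons: a constant source, followed by the twenty sources of its block. Its *clause neuron* in layer 2 has weight $1$ on the first of these, weights $cu$ on the others, and bias $-a(1-8u)$.

This neuron executes the block from state $0$, scaled by the power of two $a$. By Lemma 3.1 it outputs $8ua$ if the clause holds and $4ua$ otherwise. Its real value is $ua(8+\sum\pm y_j/4)>0$, where the sum is over its literals.

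**Layer 3.** A *gate* neuron has weight $1/(8M)$ on each clause neuron, weight $u/(4M)$ on a constant source, and bias $a$. Every partial sum is $ua/(4M)$ times an integer between $0$ and $4M+1$, so the dot product is exact in any order. If $f$ clauses fail, it equals

$$ua\Big(1+\frac{1-2f}{4M}\Big).$$

Adding the bias gives $a(1+2u)$ if $f=0$, and $a$ otherwise. By balance, the gate's real value is the constant $a(1+\xi)$, where $\xi=u(1+1/(4M))$.

**Layers 4 to $L$.** Place the incoming carrier at the head of a chain of length $h+1$. These layers then execute $K=(L-3)h$ terms in sequence, with weights $cu/a$ as in §4. The program is:

1. the prologue;
2. one block of three positive literals, the first reading the gate and the others reading constant sources;
3. a term with coefficient $-\xi$;
4. a term with coefficient $4$, followed by an amplifier of $A=K-31$ terms.

The block lies in layer 4, and it holds exactly when $f=0$. The term $-\xi$ moves no state and cancels the gate's excess in real arithmetic. The case analysis and witness of Lemma 4.1 therefore apply unchanged.

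**The certificate.** The rows of $W_2$ have disjoint supports, as do those of $W_3$. Each of these matrices has the same norm as its absolute value, namely its largest row norm, which lies in $[1,1+13u^2]$. Hidden biases have norm at most $a\sqrt n$. The program again satisfies $\sum c^2\le2K$, and the underflow terms again total at most $\Lambda u$.

The proof of Lemma 4.2, with $T=L(h+2)$, now gives $\Lambda\le1+u$ and

$$\sigma\ge\big((L-3)h-33\big)u,\qquad E_h\le(1+3\theta)\,L(h+2)\,u+3u .$$

For $H$ sufficiently large in terms of $\eta$, the ratio is at least $1-3/L-\eta$. The two cases follow as in Theorem 4.3. ∎
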